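# Nonlinear Multiview Analysis: When Shared Components Force a Post-Nonlinear Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Identifiability theory for nonlinear canonical correlation analysis (CCA) largely rests on two models. The post-nonlinear (PNL) model, a linear mixture followed by channel-wise distortions, is identifiable up to affine maps but is regarded as restrictive. The general model, in which each view is any invertible function of shared and private components, is identifiable only up to invertible maps. This work shows that the general model forces the PNL model when it holds for all views formed from the channels. Consider a noiseless smooth mixture with scalar channels, near a point where all Jacobian ranks are locally constant. We prove that every two disjoint sets of channels follow the general model if and only if every irreducible group of channels with latent dimension at least three is PNL. The PNL representation is unique up to affine maps, and dimension three is sharp. No independence or genericity is assumed. For irreducible mixtures of dimension at least three on a convex domain, under explicit regularity conditions, the result is global and stable. The worst matching loss over coupled views, with arbitrary measurable encoders, lies between constant multiples of $\Delta^{2+\tau}$ and $\Delta^2$. Here $\Delta$ is the distance to the PNL class, and $\tau\to0$ as the smoothness grows. We also prove a counterpart for arbitrary alphabets, when each channel is either determined by or unanchored from any set of the others.**

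***Index Terms*—Multiview analysis, post-nonlinear mixtures, identifiability, common information, self-supervised learning**

## I. Introduction

Multiview analysis looks for the information that different observations of one entity have in common. For linear mixtures, CCA [1] recovers the shared components up to a linear map, however strong the view-specific interference is [2]. Deep CCA [3] replaces the linear maps by neural networks, and much effort has gone into understanding what it recovers.

Lyu and Fu [4] gave an answer under the PNL model. They showed, under dimension and genericity conditions, that matching two views removes the unknown distortions; see also [5]. Because the PNL structure is special, later work allowed each view to be an arbitrary invertible function of shared and private components [6]–[8]. The shared components are then identified only up to an invertible map. Affine identifiability has recently been regained by imposing priors, such as Gaussianity, on the latent distribution [9], [10]. In all of these affine guarantees, the linear structure is supplied by an assumption on the mixture or on the distribution.

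This work asks whether the existence of shared components can itself produce the linear structure. For one fixed pair of views it cannot. In sensor arrays and in masked self-supervised learning, however, views are formed by selecting channels, and the selection can be varied. Shared and private components are then sought for each selection; see, e.g., [11]. We determine which smooth mixtures provide them for all selections.

There are three contributions.

1. We prove a converse to the PNL theory. Near any regular point of a smooth mixture with scalar channels, all pairs of disjoint views follow the general model exactly when every irreducible group of dimension at least three is PNL (Theorem 1).
2. For irreducible mixtures of dimension at least three, under uniform regularity conditions, we show that the matching loss measures the squared distance to the PNL class, up to a small loss in the exponent (Theorem 2). The lower bound holds for all measurable encoders.
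3. We prove the converse for vector-valued and categorical channels, under a support condition modeled on the one in [4] (Theorem 3). The linear mixture is then taken over an abelian group.

## II. Background

### A. Two Multiview Models

The model of [4] is

$$\boldsymbol y^{(q)}=\boldsymbol g^{(q)}\big(\boldsymbol A^{(q)}[\boldsymbol s^\top,(\boldsymbol c^{(q)})^\top]^\top\big),\qquad q=1,2,\tag{1}$$

where $\boldsymbol s$ is shared, $\boldsymbol c^{(q)}$ is private, and $\boldsymbol g^{(q)}$ acts on each channel separately. The general model is

$$\boldsymbol y^{(q)}=\boldsymbol h^{(q)}(\boldsymbol s,\boldsymbol c^{(q)}),\qquad q=1,2,\tag{2}$$

where $\boldsymbol h^{(q)}$ is any injective map. In both, the shared and private parts must be able to vary separately. In [4] this is expressed by a product-domain condition, under which the components are called *ubiquitously unanchored*. The variable $\boldsymbol s$ is then the common information of Gács and Körner [12]; see [13] for its relation to CCA.

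### B. Related Characterizations

The case of a single equation among the channels is classical. A function whose arguments can be aggregated in enough overlapping ways is a distorted sum. This appears in separability theory [14], [15] and in the theory of quasigroups [16]. For channels in general position, the exact local conclusion of Theorem 1 can also be derived by combining these results with Chern's bound on the rank of a web [17]. We borrow the mechanism of that bound, namely linear independence of squared gradients, which also drives the proofs in [4], [5]. Our results cover arbitrary dependence patterns and quantify the effect of imperfect matching.

That well-behaved intersections give rise to abelian groups is a familiar theme in model theory [18], [19]. It also appears in universal algebra, for relations preserved by suitable operations [20]. For finite alphabets, the data sets of Theorem 3 are the almost affine codes of [21]. Common information has been used as a necessary condition for linear representability of the associated matroids [22]. Theorem 3 shows that for an irreducible code of rank at least three, having it for all pairs of views is sufficient for additivity.

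## III. A Converse for Nonlinear Multiview Analysis

### A. A Formulation Based on Channel Selection

Consider the mixture

$$\boldsymbol y=F(\boldsymbol x)\in\mathbb R^M.\tag{3}$$

Here $\boldsymbol x$ has a positive continuous density on an open set $\Omega\subseteq\mathbb R^n$, and $F$ is a smooth immersion. We assume that no channel $F_m$ is constant on an open set. A *view* is a subvector $\boldsymbol y_I$ with $I\subseteq[M]=\{1,\dots,M\}$. Write

$$\theta_m=\nabla F_m,\qquad r(I)=\operatorname{rank}\{\theta_m:m\in I\}.$$

A point is *regular* if all the ranks $r(I)$ are constant near it. Regular points form an open dense set, since rank is lower semicontinuous.

Disjoint views $I,J$ are *coupled* if $r(I)+r(J)>r(I\cup J)$. This means that an exact constraint links them. For a linear mixture, these are the pairs on which CCA attains correlation one.

A set of channels is *irreducible* if every partition of it into two nonempty views is coupled. At a regular point, $[M]$ splits uniquely into irreducible *groups* whose ranks add up to $n$. These are the connected components of the matroid with rank function $r$ [23].

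For two views, define the matching loss

$$\mathcal L(I,J)=\inf_{\varphi,\psi}\ \mathbb E\,|\varphi(\boldsymbol y_I)-\psi(\boldsymbol y_J)|^2\quad\text{s.t. }\varphi(\boldsymbol y_I)\text{ is uniform on }[0,1].\tag{4}$$

The infimum is over all Borel encoders. This is deep CCA with one output and unlimited capacity, with the maximum-entropy normalization of [7] in place of whitening. Any exactly matched feature with an atomless law gives zero loss, after composition with its distribution function.

**Definition 1 (Shared–Private Pair)** *The views $I,J$ form a shared–private pair near $\boldsymbol x_0$ if $(\boldsymbol y_I,\boldsymbol y_J)$ has the form (2) there, where the $\boldsymbol h^{(q)}$ are smooth embeddings and the entries of $(\boldsymbol s,\boldsymbol c^{(1)},\boldsymbol c^{(2)})$ are smooth functions of $\boldsymbol x$ with linearly independent gradients. Any of the three blocks may be empty.*

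**Definition 2 (PNL Channels)** *A set $E$ of channels is PNL on a connected open set if there*

$$y_m=g_m(\boldsymbol a_m^\top\boldsymbol z),\qquad m\in E.\tag{5}$$

*Here the $\boldsymbol a_m$ are constant, each $g_m$ is smooth with nonvanishing derivative, and $\boldsymbol z$ consists of $r(E)$ smooth functions of $\boldsymbol x$ with linearly independent gradients.*

### B. Emergence of the PNL Structure

**Theorem 1 (Characterization)** *Let $\boldsymbol x_0$ be a regular point of the mixture (3). The following are equivalent.*

*(a) When $\boldsymbol x$ is conditioned on any sufficiently small ball around $\boldsymbol x_0$, every coupled pair has zero matching loss.*

*(b) Every two disjoint views form a shared–private pair near $\boldsymbol x_0$.*

*(c) Every irreducible group of rank at least three is PNL near $\boldsymbol x_0$.*

*Statement (c) also holds if the unconditioned losses of all pairs coupled at $\boldsymbol x_0$ vanish. The representation in (c) is unique: for any other one, each $\tilde g_m^{-1}\circ g_m$ is affine, and $\tilde{\boldsymbol z}$ is an invertible affine function of $\boldsymbol z$.*

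The proof is in Appendix C. Several points deserve comment.

First, neither (a) nor (b) mentions a linear structure. Yet on each group of rank at least three, they determine latent coordinates $\boldsymbol z$ up to an affine map, and the shared components of every pair of views can be taken linear in $\boldsymbol z$. What is identified is $\boldsymbol z$; the parametrization $\boldsymbol x$ in (3) is arbitrary.

Second, on such a group, unrestricted encoders match all coupled views only if the channel-wise encoders of [4] already do.

Third, rank three cannot be lowered. Let $\Phi=x_1+x_2+x_1^2x_2$. Near the origin, $(x_1,x_2,\Phi)$ is irreducible of rank two and satisfies (b). It is not PNL, because (5) would force $\partial_1\partial_2\log(\partial_1\Phi/\partial_2\Phi)=0$.

Finally, one pair of views is not enough. The mixture $(x_1,x_2,x_3,x_3+\Phi)$ has the shared–private pair $\{1,2\},\{3,4\}$, and it fails to be PNL for the same reason.

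For channels in general position, most pairs suffice for most channels.

**Corollary 1 (Most Pairs)** *Let $n\ge3$ and $M\ge n+2$, and suppose that any $n$ gradients are independent at $\boldsymbol x_0$. Let $\beta$ be the fraction of disjoint pairs with $|I|=2$ and $|J|=n-1$ for which $\mathcal L(I,J)>0$. Put $\nu=n(n+1)(n+2)/2$. If $\nu\beta<1$, then some set of at least $(1-\nu\beta)M$ channels is PNL near $\boldsymbol x_0$.*

### C. Stability

Matching is rarely exact, so we next quantify the converse. Fix an integer $k\ge4$ and a number $\Lambda\ge1$, and assume the following.

- **(A1)** The domain $\Omega$ is convex, has diameter at most $\Lambda$, and contains a ball of radius $1/\Lambda$. The density of $\boldsymbol x$ lies in $[1/\Lambda,\Lambda]$.
- **(A2)** We have $\|F\|_{C^k(\Omega)}\le\Lambda$, and $r$ is constant on $\Omega$. Whenever $r(I)=|I|$, the smallest singular value of $[\theta_m]_{m\in I}$ is at least $1/\Lambda$.
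- **(A3)** Any two points in one level set of a channel are joined within that level set by a path of length at most $\Lambda$.

Condition (A3) is used only to pass from local to global. It holds, for example, for a PNL mixture of $\boldsymbol x$ under (A1), whose level sets are convex.

Let $\mathcal L$ be the largest value of $\mathcal L(I,J)$ over coupled pairs. Define the distance to the PNL class by

$$\Delta=\inf_{\boldsymbol f,\boldsymbol A,\boldsymbol z}\ \max_m\ \sup_{\boldsymbol x\in\Omega}\big|f_m(F_m(\boldsymbol x))-\boldsymbol a_m^\top\boldsymbol z(\boldsymbol x)\big|.\tag{6}$$

The infimum is over $f_m\in C^1(\mathbb R)$ with $f_m'\ge1$, maps $\boldsymbol z:\Omega\to\mathbb R^n$, and matrices $\boldsymbol A$ whose rows $\boldsymbol a_m^\top$ have rank function $r$. The constraint $f_m'\ge1$ prevents collapse. It also makes $g_m=f_m^{-1}$ 1-Lipschitz, so (6) bounds the error of (5) in the data domain.

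**Theorem 2 (Loss and Distance)** *Assume (A1)–(A3), that $[M]$ is irreducible, and that $n\ge3$. There is a constant $K=K(M,k,\Lambda)$ such that*

$$K^{-1}\Delta^{2+\tau}\le\mathcal L\le K\Delta^2,\qquad \tau=\frac{3n+4}{k-3}.$$

*If $\mathcal L=0$, then $[M]$ is PNL on all of $\Omega$, with the uniqueness stated in Theorem 1.*

The proof is in Appendices A–C. Under these conditions, a mixture that is not PNL has a coupled pair of views with a positive loss floor, which no increase in network depth or width can remove. Conversely, small losses certify that a PNL model fits uniformly over the domain.

## IV. Vector-Valued and Categorical Channels

The converse does not depend on differentiability. Let $Y_1,\dots,Y_M$ be arbitrary sets with at least two elements. Let $\mathcal Y\subseteq\prod_mY_m$ be the set of possible observations, and assume that it projects onto each $Y_m$. Write $\mathcal Y_I$ for its projection onto the channels in $I$.

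**Definition 3 (Determined or Unanchored)** *The channels are determined or unanchored if, for every $I$ and $m\notin I$, either $y_m$ is a function of $\boldsymbol y_I$ on $\mathcal Y$, or $\mathcal Y_{I\cup\{m\}}=\mathcal Y_I\times Y_m$.*

Under this condition, functional dependence defines a matroid (Appendix D). Its rank $r(I)$ is the size of a minimal subset of $I$ that determines $\boldsymbol y_I$. Irreducibility is defined as before.

Model (2), with $(\boldsymbol s,\boldsymbol c^{(1)},\boldsymbol c^{(2)})$ ranging over a product set, implies that there are maps $\varphi,\psi$ with

$$\mathcal Y_{I\cup J}=\{(u,v)\in\mathcal Y_I\times\mathcal Y_J:\ \varphi(u)=\psi(v)\}.\tag{7}$$

That is, agreement on the shared component is the only constraint between the views.

**Theorem 3 (Arbitrary Alphabets)** *Assume that the channels are determined or unanchored, and that $[M]$ is irreducible of rank $n\ge3$. Then every two disjoint views satisfy (7) if and only if*

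$$\mathcal Y=\Big\{\Big(g_m\big(\textstyle\sum_{b=1}^nA_{mb}z_b\big)\Big)_{m\in[M]}:\ \boldsymbol z\in\mathbb G^n\Big\}.\tag{8}$$

*Here $\mathbb G$ is an abelian group, each $g_m:\mathbb G\to Y_m$ is a bijection, and each $A_{mb}$ is zero or an automorphism of $\mathbb G$. Each $g_m^{-1}$ is unique up to a group isomorphism and a translation.*

*Suppose in addition that each $Y_m$ is homeomorphic to $\mathbb R^d$ and that all functional dependences are continuous. Then in (8) one can take $\mathbb G=\mathbb R^d$, with homeomorphisms $g_m$ and $d\times d$ matrices $A_{mb}$.*

The proof is in Appendix D. A channel may now be an entire modality or a discrete symbol, and no operation on its values is given in advance. Rank three is again needed: every Latin square satisfies (7), including those that do not come from a group.

## V. Conclusion

For smooth irreducible mixtures of dimension at least three, near regular points, the PNL model is exactly the case in which all pairs of views have shared and private components. Under uniform regularity, the matching loss measures the departure from this model. The results concern noiseless data at the population level, and they use pairs of views that need not exhaust the channels. Finite-sample versions, and the dependence of the constant in Theorem 2 on $M$, are not addressed.

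## Appendix A: A Lower Bound on the Matching Loss

We use standard matroid terms [23]. A set $I$ is *independent* if $r(I)=|I|$, and its *nullity* is $|I|-r(I)$. A *basis* is a maximal independent set, and a *circuit* is a minimal dependent set. The closure $\operatorname{cl}(I)$ consists of the $m$ with $r(I\cup\{m\})=r(I)$. For a basis $B$ and $m\notin B$, the unique circuit in $B\cup\{m\}$ is called *fundamental*. In an irreducible set, any two channels lie on a common circuit.

Assume (A2) and the geometric part of (A1). Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M,k,\Lambda$. Put $p=k-2$. We use the Landau–Kolmogorov inequality

$$\|\nabla u\|_\infty\lesssim\|u\|_\infty^{1-1/p}\,\|u\|_{C^p}^{1/p}\quad\text{on }\Omega.\tag{9}$$

It follows from the inequality on an interval, applied along segments into the inscribed ball.

Write $H_m=\nabla^2F_m$. For each circuit $C$, fix $m_0\in C$, put $S=C\setminus\{m_0\}$, and extend $S$ to a basis $B$. In the local coordinates $\boldsymbol t=F_B(\boldsymbol x)$ we have $F_{m_0}=\Phi(\boldsymbol t)$, where $\Phi$ depends only on $\boldsymbol t_S$. With subscripts on $\Phi$ denoting derivatives, the chain rule gives

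$$\theta_{m_0}=\sum_{i\in S}\Phi_i\theta_i,\qquad H_{m_0}-\sum_{i\in S}\Phi_iH_i=\sum_{i,j\in S}\Phi_{ij}\theta_i\theta_j^\top.\tag{10}$$

These identities define $\Phi_i$ and $\Phi_{ij}$ on all of $\Omega$, with $C^p$ norms $O(1)$. Also $|\Phi_i|\asymp1$ for $i\in S$, because $C\setminus\{i\}$ is independent. For distinct $i,j,l\in S$, set

$$D=\partial_{t_l}(\Phi_j/\Phi_i).$$

Let $\delta$ be the largest value of $\sup_\Omega|D|$ over all circuits and all such triples.

**Lemma 1** *Suppose that the law of $\boldsymbol y$ satisfies*

$$\mathbb E\,h(\boldsymbol y)\ge\Lambda^{-1}\int_\Omega h(F(\boldsymbol x))\,d\boldsymbol x\quad\text{for all Borel }h\ge0.\tag{11}$$

*If $\delta$ is attained by $(C,i,j,l)$, then the coupled pair $I=\{i,j\}$, $J=C\setminus I$ satisfies $\mathcal L(I,J)\gtrsim\delta^{2+(3n+2)/p}$.*

*Proof:* Assume $\delta>0$. Let $\varphi,\psi$ be feasible in (4), with cost $\epsilon$. By truncation we may assume $0\le\psi\le1$.

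*Step 1: localization.* By (9), $|\nabla D|\lesssim\delta^{1-1/p}$. Take a point where $|D|\ge\delta/2$, and shrink the inscribed ball toward it. This gives a ball in $\Omega$, of radius a small constant times $\delta^{1/p}$, on which $|D|\ge\delta/4$ and $F_B$ is bi-Lipschitz. Its image contains a cube of side $\rho\asymp\delta^{1/p}$. We choose the constant so that $\gamma:=\delta\rho\le1$.

*Step 2: two slices.* On the cube write $\boldsymbol t=(t_i,t_j,w)$. The first encoder is $\varphi(t_i,t_j)$, and the second has the form $\psi_w(\Phi(t_i,t_j,w))$. Put

$$e(w)=\iint|\varphi-\psi_w(\Phi(\cdot,\cdot,w))|^2\,dt_i\,dt_j.$$

By (11), $\int e(w)\,dw\lesssim\epsilon$. By averaging, there are $w,w'$ that differ only in coordinate $l$, by $\rho/2$, such that

$$e(w)+e(w')\lesssim\epsilon_1:=\epsilon\rho^{2-n}.$$

Let $u=\Phi(\cdot,\cdot,w)$ and $v=\Phi(\cdot,\cdot,w')$. Integrating $D$ in $t_l$ shows that $v_j/v_i-u_j/u_i$ has constant sign and size $\asymp\gamma$.

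Use $(u,t_j)$ as coordinates on the slice. They are bi-Lipschitz, so their range contains a square $P\times P'$ of side $\asymp\rho$. In these coordinates,

$$|\partial_uv|=|v_i/u_i|\asymp1,\qquad|\partial_{t_j}v|=|v_i|\,|v_j/v_i-u_j/u_i|\asymp\gamma.$$

Hence the interval $V(u)=v(\{u\}\times P')$ has length $\asymp\gamma\rho$, and its endpoints are $O(1)$-Lipschitz in $u$. Both $\psi_w(u)$ and $\psi_{w'}(v)$ are within squared $L^2$ distance $O(\epsilon_1)$ of $\varphi$. Changing variables from $t_j$ to $v$ gives

$$\int_P\int_{V(u)}|\psi_w(u)-\psi_{w'}(v)|^2\,dv\,du\lesssim\gamma\epsilon_1.\tag{12}$$

*Step 3: chaining.* Divide $P$ into $N\asymp1/\gamma$ consecutive intervals $P_1,\dots,P_N$ of equal length $\lambda$. Take the constant in $N$ so large that all $V(u)$ with $u\in P_a\cup P_{a+1}$ contain a common interval of length $\gtrsim\gamma\rho$. Let $\beta_a$ be the mean of $\psi_{w'}$ on that interval. Jensen's inequality and (12) give

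$$\sum_{a<N}\int_{P_a\cup P_{a+1}}|\psi_w(u)-\beta_a|^2\,du\lesssim\epsilon_1/\rho.$$

Comparing on $P_{a+1}$ gives $\lambda\sum_a|\beta_a-\beta_{a+1}|^2\lesssim\epsilon_1/\rho$. By Cauchy–Schwarz, $|\beta_a-\beta_1|^2\lesssim N\epsilon_1/(\lambda\rho)$. Thus $\int_P|\psi_w-\beta_1|^2\,du\lesssim N^2\epsilon_1/\rho$, and so

$$\iint_{P\times P'}|\varphi-\beta_1|^2\lesssim\epsilon_1/\gamma^2.$$

*Step 4: uniformity.* Let $X\subseteq\Omega$ correspond to the points of the cube whose coordinates $(t_i,t_j)$ lie in this planar region, the other coordinates being arbitrary. Then

$$\operatorname{vol}X\gtrsim\rho^n,\qquad\int_X|\varphi-\beta_1|^2\,d\boldsymbol x\lesssim\epsilon/\gamma^2.$$

By (11) and uniformity, $\operatorname{vol}\{|\varphi-\beta_1|\le s\}\le2\Lambda s$ for every $s>0$. Taking $s=\operatorname{vol}X/(4\Lambda)$ shows that the last integral is $\gtrsim(\operatorname{vol}X)^3$. Therefore $\epsilon\gtrsim\gamma^2\rho^{3n}=\delta^2\rho^{3n+2}$. ∎

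## Appendix B: Compatibility of Circuits

In Lemmas 2 and 3, the matroid is irreducible, has rank at least three, and is *simple*, meaning that all circuits have at least three elements. A circuit with three elements is a *triangle*.

**Lemma 2** *Let $L$ be a closed set of rank two. There is an independent set $X$, disjoint from $L$, with $|X|\ge2$ and $r(X\cup L)=|X|+1$, such that the following holds. At most one element of $L$ lies in $\operatorname{cl}(X)$. For distinct $a,b\in L$ with $b\notin\operatorname{cl}(X)$, the set*

$$C(a,b)=\begin{cases}X\cup\{a\},&a\in\operatorname{cl}(X),\\X\cup\{a,b\},&a\notin\operatorname{cl}(X)\end{cases}$$

*is a circuit.*

*Proof:* By irreducibility, $L$ is coupled with its complement. Let $X$ be a minimal subset of the complement that is coupled with $L$. By minimality, $X$ is independent, and $r(X'\cup L)=|X'|+2$ for every proper subset $X'$. Hence $r(X\cup L)=|X|+1$. Since $L$ is closed, $|X|\ge2$. Two elements of $L$ in $\operatorname{cl}(X)$ would give $r(X\cup L)=|X|$, which is false.

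The set $X\cup\{a,b\}$ has nullity one, so it contains exactly one circuit. This circuit contains $X$, because each $X'\cup\{a,b\}$ is independent. The formula follows. ∎

Call two circuits *adjacent* if their union has nullity two and rank at least three.

**Lemma 3** *Suppose that each circuit assigns a label to each of its elements, and that adjacent circuits agree on their common elements. Then any two fundamental circuits of a basis agree on their common elements.*

*Proof:* The union of two distinct fundamental circuits has nullity two. Suppose that both contain $m$ and that they are not adjacent. Then they are triangles $\{m,i,u\}$ and $\{m,i,v\}$ in a closed set $L$ of rank two. Take $X$ from Lemma 2. Any triangle $T\subseteq L$ containing $a,b$ is adjacent to $C(a,b)$, since their union is $T\cup X$.

If $i\notin\operatorname{cl}(X)$, then both triangles are adjacent to $C(m,i)$, which contains $m$. Otherwise $u,v\notin\operatorname{cl}(X)$, and

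$$\{m,i,u\},\quad C(m,u),\quad\{m,u,v\},\quad C(m,v),\quad\{m,i,v\}$$

is a chain of adjacent circuits that all contain $m$. ∎

**Lemma 4** *Let $\theta_1,\dots,\theta_M$ span $\mathbb R^n$, with $n\ge3$ and $[M]$ irreducible. Put $Q_m=\theta_m\theta_m^\top$, and let $H_1,\dots,H_M$ be any symmetric matrices. Consider the system*

$$H_m+\kappa_mQ_m=\Gamma\theta_m,\qquad m\in[M],\tag{13}$$

*in scalars $\kappa_m$ and a linear map $\Gamma$ from $\mathbb R^n$ to symmetric matrices. It has at most one solution. It has one if and only if every circuit $C$, with linear relation $\sum_{m\in C}\mu_m\theta_m=0$, satisfies*

$$\sum_{m\in C}\mu_mH_m\in\operatorname{span}\{Q_m:m\in C\}.\tag{14}$$

*Proof:* Suppose that $\sum_{m\in T}\alpha_mQ_m=0$ with $T$ nonempty and all $\alpha_m\ne0$. The terms from a basis of $T$ form a matrix of rank $r(T)$, and the remaining terms cancel it. Hence

$$r(T)\le|T|-r(T).\tag{15}$$

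In particular, the $Q_m$ on a circuit with at least three elements are linearly independent.

Every channel lies on such a circuit. If $\kappa_mQ_m=\Gamma\theta_m$ for all $m$, then $\sum_C\mu_m\kappa_mQ_m=0$ on each circuit. So $\kappa=0$ and $\Gamma=0$, which proves uniqueness. Necessity of (14) is immediate.

For sufficiency, suppose first that $\theta_{m'}$ is parallel to $\theta_m$. By (14) for $\{m,m'\}$, the equation for $m'$ can be solved once the equation for $m$ is. We may therefore assume that the matroid is simple. Each circuit then has unique labels $\kappa^C_m$ with

$$\sum_{m\in C}\mu_m(H_m+\kappa_m^CQ_m)=0.\tag{16}$$

Let $C,C'$ be adjacent, with union $U$. The $Q_m$ with $m\in U$ are independent. Indeed, by (15) and simplicity, the support $T$ of a relation would have rank two and nullity two. All linear relations among the $\theta_m$ in $U$ would then be supported on $T$. This gives $U=T$, contradicting $r(U)\ge3$.

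Take $m\in C\cap C'$, and scale the two linear relations so that $\mu_m=\mu'_m=1$. Their difference is supported on $U\setminus\{m\}$, which has nullity one. It is therefore the relation of a circuit $C''$ that omits $m$. Subtract the identities (16) for $C'$ and $C''$ from the one for $C$. All the $H$ terms cancel, and the coefficient of $Q_m$ gives $\kappa_m^C=\kappa_m^{C'}$.

Fix a basis $B$. Every channel lies on a fundamental circuit, and by Lemma 3 these circuits give it a single label $\kappa_m$. Define $\Gamma$ by (13) on $B$. Then (16) for the fundamental circuits gives (13) outside $B$. ∎

## Appendix C: Proofs for Section III

### A. Uniqueness

Given (5) on an irreducible set of rank at least three, use coordinates in which its gradients span the space. Put $f_m=g_m^{-1}$ and $\ell_m=f_m\circ F_m$. For a basis $B$, each $\ell_m$ is a fixed linear combination of the entries of $\ell_B$. So $\nabla^2\ell_m=\Gamma\nabla\ell_m$ for one map $\Gamma(\boldsymbol x)$.

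Dividing by $f_m'$ gives (13) with $\kappa_m=(f_m''/f_m')\circ F_m$. By Lemma 4, $f_m''/f_m'$ is determined by $F$. Hence each $f_m$ is determined up to an affine map. So is $\boldsymbol z=\boldsymbol A_B^{-1}\ell_B$. ∎

### B. Proof of Theorem 2

Put $\eta=\delta^{1-1/p}$. Since $\delta\lesssim1$, we have $\delta\lesssim\eta$.

*Step 1: each circuit nearly satisfies (14).* For distinct $i,j\in S$, let $q_{ij}=\Phi_{ij}/(\Phi_i\Phi_j)$. For distinct $i,j,l$,

$$\partial_{t_l}\log|\Phi_j/\Phi_i|=\Phi_l(q_{jl}-q_{il}).$$

So all the $q_{ij}$ lie within $O(\delta)$ of one number $q$. This is trivially true when $|S|\le2$. The right side of the second identity in (10) therefore equals

$$qQ_{m_0}+\sum_{i\in S}(\Phi_{ii}-q\Phi_i^2)Q_i+O(\delta).$$

*Step 2: an approximate solution of (13).* The tuples $(\theta_m)$ with rank function $r$ and the bounds in (A2) form a compact set. Two linear maps depend continuously on such a tuple:

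- The first sends $(\kappa,\Gamma)$ to $(\Gamma\theta_m-\kappa_mQ_m)_m$.
- The second sends $(H_m)$ to the components of the sums in (14) orthogonal to the corresponding spans, with $\mu_{m_0}=1$. These spans have constant dimension.

By Lemma 4, the first map is injective and its range is the kernel of the second. Both thus have constant rank. By compactness, their nonzero singular values are bounded below.

Let $(\kappa,\Gamma)(\boldsymbol x)$ be the least-squares solution of (13). It is smooth, with $C^p$ norm $O(1)$. By Step 1, the residual

$$R_m=H_m+\kappa_mQ_m-\Gamma\theta_m$$

is $O(\delta)$. By (9), its gradient is $O(\eta)$.

*Step 3: $\kappa_m$ is nearly constant on level sets.* Let $\Gamma_a$ be the matrix that sends $\theta$ to the $a$th column of $\Gamma\theta$. Taking columns in the definition of $R_m$ gives

$$\partial_a\theta_m=\Gamma_a\theta_m-\kappa_m\theta_{m,a}\theta_m+R_{m,a}.\tag{17}$$

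Differentiate (17) with respect to $x_b$, substitute (17) again, and use $\partial_a\partial_b\theta_m=\partial_b\partial_a\theta_m$. This yields

$$(\partial_b\Gamma_a-\partial_a\Gamma_b+\Gamma_a\Gamma_b-\Gamma_b\Gamma_a)\,\theta_m=\sigma^m_{ab}\,\theta_m+O(\eta),$$

where

$$\sigma^m_{ab}=\theta_{m,a}\,\partial_b\kappa_m-\theta_{m,b}\,\partial_a\kappa_m.$$

The matrix on the left does not depend on $m$. Applying it to the relation of a circuit gives

$$\sum_{i\in S}\Phi_i\,(\sigma^i_{ab}-\sigma^{m_0}_{ab})\,\theta_i=O(\eta).$$

Thus the skew forms $\sigma^m$ agree up to $O(\eta)$ on each circuit. By irreducibility, they all agree up to $O(\eta)$.

The form $\sigma^m$ vanishes on pairs of vectors orthogonal to $\theta_m$. Fix a basis $B$, and let $(X_i)_{i\in B}$ be dual to $(\theta_i)_{i\in B}$. Since $n\ge3$, for any $i,j\in B$ there is $l\in B$ different from both, and $\sigma^l(X_i,X_j)=0$. Hence $\sigma^m=O(\eta)$ for every $m$. Equivalently, the component of $\nabla\kappa_m$ orthogonal to $\theta_m$ is $O(\eta)$.

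*Step 4: construction of the PNL model.* By (A3), $\kappa_m$ varies by $O(\eta)$ on each level set of $F_m$. Evaluate $\kappa_m$ along local smooth sections of $F_m$, and combine the results with a partition of unity on the interval $F_m(\Omega)$. This gives a smooth function $\chi_m=O(1)$ with

$$\chi_m\circ F_m=\kappa_m+O(\eta).$$

Fix $\boldsymbol x_0\in\Omega$. Solve $f_m''=\chi_mf_m'$ with $1\le f_m'\lesssim1$ and $f_m(F_m(\boldsymbol x_0))=0$. Extend $f_m$ linearly outside the interval. Put $\ell_m=f_m\circ F_m$ and $\xi_m=\nabla\ell_m$. By (17),

$$\partial_a\xi_m=\Gamma_a\xi_m+O(\eta).$$

Write $\xi_m=\sum_{i\in B}a_{mi}(\boldsymbol x)\xi_i$. Differentiating gives $\sum_i(\partial_aa_{mi})\xi_i=O(\eta)$, so $\nabla a_{mi}=O(\eta)$.

Set $\boldsymbol A=(a_{mi}(\boldsymbol x_0))$ and $\boldsymbol z=\ell_B$. The rows of $\boldsymbol A$ have rank function $r$. The function $\ell_m-\boldsymbol a_m^\top\boldsymbol z$ vanishes at $\boldsymbol x_0$ and has gradient $O(\eta)$ on the convex set $\Omega$. Therefore $\Delta\lesssim\delta^{1-1/p}$.

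Condition (A1) implies (11), so Lemma 1 gives

$$\mathcal L\gtrsim\delta^{2+(3n+2)/p}\gtrsim\Delta^{(2p+3n+2)/(p-1)}=\Delta^{2+\tau}.$$

If $\mathcal L=0$, then $\delta=0$, and the construction gives (5) exactly.

*Step 5: the upper bound.* Take a candidate in (6) with error $\epsilon$, and a coupled pair $I,J$. The union of a basis of $I$ and a basis of $J$ is dependent, so it contains a circuit $C$ that meets both views. Let $\sum_C\mu_m\boldsymbol a_m=0$, with $\max|\mu_m|=1$, and put

$$u=\sum_{m\in C\cap I}\mu_mf_m(y_m),\qquad v=-\sum_{m\in C\cap J}\mu_mf_m(y_m).$$

Then $|u-v|\le M\epsilon$.

For any basis $B$, the domain is covered by $O(1)$ convex pieces on which $F_B$ is bi-Lipschitz. Hence each independent set of channels has a joint density $O(1)$, supported on a set of diameter $O(1)$. This applies to $C\cap I$ and to $C\cap J$. Since $f_m'\ge1$, the distribution functions $G_u,G_v$ of $u,v$ are continuous. The one whose sum contains a coefficient of modulus one is $O(1)$-Lipschitz.

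It follows that $\|G_u-G_v\|_\infty\lesssim\epsilon$, and then $|G_u(u)-G_v(v)|\lesssim\epsilon$. As $G_u(u)$ is uniform, $\mathcal L(I,J)\lesssim\epsilon^2$. ∎

### C. Proof of Theorem 1

Use a basis of channels as coordinates near $\boldsymbol x_0$. Different groups then depend on disjoint blocks of coordinates.

*(a) ⇒ (c).* Take a group of rank at least three and a small ball in its block of coordinates. For large $\Lambda$, this ball satisfies (A2) and the geometric part of (A1). Condition (11) holds for the channels of the group, under both the conditioned and the unconditioned law. Lemma 1 gives $\delta=0$.

Steps 1–3 above then show that $\nabla\kappa_m$ is parallel to $\theta_m$. So $\kappa_m=\chi_m\circ F_m$ near $\boldsymbol x_0$ for a smooth $\chi_m$, without (A3). The rest of Step 4, with $\eta=0$, gives (5).

*(c) ⇒ (b).* It suffices to treat each group separately and concatenate the results. In a PNL group, choose a basis of the intersection of the row spaces of $\boldsymbol A_I$ and $\boldsymbol A_J$, and extend it to a basis of each. Applying these rows to $\boldsymbol z$ gives $\boldsymbol s,\boldsymbol c^{(1)},\boldsymbol c^{(2)}$.

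In a group of rank at most two, the gradient spans of the views are nested or are two distinct lines. If they are nested, let $\boldsymbol s$ be a basis of channels of the smaller view, and complete it with private channels of the larger. Otherwise, take one private channel from each view and no shared component.

*(b) ⇒ (a).* We have $\dim\boldsymbol s=r(I)+r(J)-r(I\cup J)$, which is positive for a coupled pair. On a small ball, $s_1$ is a function of each view and has an atomless law. Composing it with its distribution function gives zero loss. ∎

### D. Proof of Corollary 1

A set of $n+2$ channels contains $\nu$ pairs of the stated type. Call the set *good* if all of them have zero loss. A uniformly random set of this size is good with probability at least $1-\nu\beta$. So there is a set $C$ of $n+1$ channels such that $C\cup\{m\}$ is good for at least this fraction of the remaining $m$.

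Every circuit has $n+1$ elements, so Lemma 1 uses only pairs of the stated type. By the proof of Theorem 1, each good set is PNL near $\boldsymbol x_0$. By uniqueness on $C$, the representations of the good sets $C\cup\{m\}$ can be taken with the same $\boldsymbol z$. Their union is therefore PNL, and it has at least $(1-\nu\beta)M$ channels. ∎

## Appendix D: Proof of Theorem 3

Let $\operatorname{cl}(I)$ be the set of channels determined by $\boldsymbol y_I$. Suppose that $m\notin\operatorname{cl}(I)$ and $m'\notin\operatorname{cl}(I\cup\{m\})$. Then $\mathcal Y_{I\cup\{m,m'\}}=\mathcal Y_I\times Y_m\times Y_{m'}$, so $m\notin\operatorname{cl}(I\cup\{m'\})$. This is the exchange axiom, so $\operatorname{cl}$ defines a matroid. Independent channels range over a full product. On a circuit, fixing all but two channels gives a bijection between those two.

Condition (7) is equivalent to

$$(u,v),\ (u',v),\ (u,v')\in\mathcal Y_{I\cup J}\ \Longrightarrow\ (u',v')\in\mathcal Y_{I\cup J}.\tag{18}$$

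Indeed, both say that the connected components of the bipartite graph $\mathcal Y_{I\cup J}$ are complete bipartite. Subgroups satisfy (18), so (8) implies (7).

For the converse, a circuit of size two consists of bijective copies of one channel. We may therefore assume that the matroid is simple. Fix a point of $\mathcal Y$, and denote each of its coordinates by $0$. Call a circuit $C$ *additive* if

$$\mathcal Y_C=\Big\{\boldsymbol y_C:\ \sum_{m\in C}f^C_m(y_m)=0\Big\}$$

for some abelian group $\mathbb G_C$ and bijections $f_m^C:Y_m\to\mathbb G_C$ with $f^C_m(0)=0$.

*Step 1: circuits with at least four elements are additive.* This is the classical argument; cf. [16]. Write one channel as $\Phi(u_1,\dots,u_e)$, where $e\ge3$. Identify the alphabets so that $\Phi(0,\dots,u,\dots,0)=u$ in every position. By (18), if two values of a pair of arguments give the same output for one choice of the other arguments, then they do so for every choice.

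In particular, $(u,0)$ can always be replaced by $(0,u)$. With at least three positions, such moves place two entries in any two positions, in either order. So $u+v:=\Phi(u,v,0,\dots,0)$ is commutative and does not depend on the positions used.

Any pair $(u,v)$ can also be replaced by $(u+v,0)$. Evaluating $\Phi(u,v,w,0,\dots,0)$ in two ways proves associativity. Translations are bijective, so $+$ is an abelian group law, and $\Phi=\sum_iu_i$.

*Step 2: triangles are additive.* Let $T=\{a,b,c\}$ be a triangle. Take $X$ from Lemma 2 for $L=\operatorname{cl}(T)$, and name the elements so that $a,b\notin\operatorname{cl}(X)$. By Step 1, the circuit $X\cup\{a,b\}$ is described by

$$f_a(y_a)+f_b(y_b)=\sigma,\qquad\sigma=\sum_{i\in X}f_i(y_i).$$

Hence any function of $(y_a,y_b)$ that is also a function of $\boldsymbol y_X$ is a function of $\sigma$.

If $c\in\operatorname{cl}(X)$, this gives $y_c=h(f_a(y_a)+f_b(y_b))$. Setting $y_b=0$ shows that $h$ is bijective, so $T$ is additive.

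Otherwise, the circuit $X\cup\{a,c\}$ gives

$$f_a'(y_a)+f_c'(y_c)=\sigma',\qquad\sigma'=\sum_{i\in X}f'_i(y_i).$$

By the same observation, $\sigma'=h(\sigma)$. Letting only one coordinate in $X$ be nonzero gives $f_i'=h\circ f_i$, so $h$ is bijective. Letting two be nonzero shows that $h$ is a homomorphism. Thus

$$f_c'(y_c)=(h\circ f_a-f_a')(y_a)+h(f_b(y_b)).$$

Setting $y_b=0$ shows that $h\circ f_a-f_a'$ is bijective. So $T$ is additive.

*Step 3: adjacent circuits agree.* Fix an additive description of each circuit. Label $m\in C$ by the group $\mathcal T_m^C$ of permutations of $Y_m$ that $f_m^C$ turns into translations. This group is abelian and simply transitive. Any such group is its own centralizer, because a permutation commuting with it is determined by the image of one point.

Let $C,C'$ be adjacent and contain $m$, and put $U=C\cup C'$. Choose $u\in C\setminus C'$ and $v\in C'\setminus C$. Then $U\setminus\{u,v\}$ is a basis of $U$, with fundamental circuits $C$ and $C'$. The set $U\setminus\{m\}$ contains a circuit $C''$. It is neither $C$ nor $C'$, so it contains both $u$ and $v$. Put $W=U\setminus\{m,u,v\}$, so that $|W|=r(U)-1\ge2$.

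For each value $w$ of $\boldsymbol y_W$, the circuits $C,C',C''$ give bijections $y_m\mapsto y_u$, $y_m\mapsto y_v$ and $y_u\mapsto y_v$. Identify the three alphabets through these maps at $w=0$. The bijections become permutations $P(w),P'(w),P''(w)$ of $Y_m$, with

$$P'(w)=P''(w)P(w).$$

By additivity, $P(w)=\prod_{i\in W}P_i(w_i)$, where $P_i(0)$ is the identity. The factor $P_i(w_i)$ runs through $\mathcal T=\mathcal T_m^C$ if $i\in C$, and is the identity otherwise. The same holds for $P'$ with $\mathcal T'=\mathcal T_m^{C'}$, and for $P''$ with a simply transitive abelian group $\mathcal T''$.

Taking one nonzero coordinate gives $P_i'=P_i''P_i$. Taking two, with $i\ne j$, gives

$$P_i''P_iP_j''P_j=P_i''P_j''P_iP_j,\qquad\text{hence}\qquad P_iP_j''=P_j''P_i.$$

The sets $C\cap W$, $C'\cap W$ and $C''\cap W$ are nonempty, by simplicity. The identity $P_i'=P_i''P_i$ shows that $C$ and $C''$ together cover $W$. Since $|W|\ge2$, we can choose distinct $i\in C\cap W$ and $j\in C''\cap W$.

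Thus $\mathcal T''$ centralizes $\mathcal T$, so $\mathcal T''\subseteq\mathcal T$. Then $P'=P''P$ gives $\mathcal T'\subseteq\mathcal T$. Both groups are simply transitive, so $\mathcal T'=\mathcal T$.

*Step 4: assembly.* Fix a basis $B$. By Lemma 3, each $b\in B$ receives a single translation group from the fundamental circuits. Together with the base point, it makes $Y_b$ an abelian group. For every fundamental circuit $C$ containing $b$, the map $f_b^C$ is then an isomorphism.

By irreducibility, the fundamental circuits link all elements of $B$. So all these groups are isomorphic to one group $\mathbb G$. After identifying them with $\mathbb G$, the equations of the fundamental circuits are (8), with $\boldsymbol z=\boldsymbol y_B$.

*Step 5: uniqueness and continuity.* Take any representation (8), with base point at $\boldsymbol z=0$. Choose a circuit containing $m$ and two other channels $u,i$, and set its remaining channels to $0$. Let $\pi_w:Y_m\to Y_u$ be the bijection obtained when $y_i=w$.

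In the coordinates $g^{-1}$, the data form a subgroup. Hence $\pi_w(t)=\alpha t+\alpha'w$ for automorphisms $\alpha,\alpha'$. The maps $\pi_w^{-1}\pi_{w'}$ are therefore exactly the translations of $Y_m$, and the same is true if the remaining channels are fixed at any other values. So the translation group is determined by $\mathcal Y$. This determines $g_m^{-1}$ up to an isomorphism and a translation.

For $t,t'\in Y_m$, let $w$ be the value of $y_i$ determined by $y_m=0$ and $y_u=\pi_0(t')$. Then

$$t+t'=\pi_0^{-1}\pi_w(t),\qquad t-t'=\pi_w^{-1}\pi_0(t).$$

If all dependences are continuous, these formulas make $Y_m$ a topological group. A connected, locally Euclidean abelian group is a product of a vector group and a torus [24]. Hence, if $Y_m$ is homeomorphic to $\mathbb R^d$, it is isomorphic to $(\mathbb R^d,+)$ as a topological group. In the representation of Step 4, each $A_{mb}$ is then a continuous homomorphism of $\mathbb R^d$, and so is linear. ∎
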